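# On the exact frequency count of linear frequency principle dynamics on arbitrary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frequency Principle (F-Principle) says that neural networks learn slowly varying functions before oscillatory ones. The Linear Frequency-Principle (LFP) model describes wide two-layer networks on any training set. On a general training set, however, the functions learned at a definite rate are data-dependent modes rather than sinusoids. In this paper, we ask how often the mode of index $k$, in order of learning speed, can change sign. For the one-dimensional ReLU LFP model, including its diffusion term, we prove that the maximum over all data sets is exactly $2k-1$, whereas Sturm's theory would suggest $k$. For the ReLU neural tangent kernel with any Gaussian initialization, the maximum lies between $2k-1$ and $2k+7$. It follows that an LFP mode with $N$ sign changes is learned at rate $O(N^{-2})$, uniformly over data distributions on a bounded interval. Finally, we show that no such count exists in dimension two or higher, where the fastest non-affine LFP mode can already have arbitrarily many nodal domains.

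## 1 Introduction

Networks trained by gradient descent tend to capture the low frequencies of a target first (Xu et al., 2019; Rahaman et al., 2019). Luo, Ma, Xu and Zhang (2020) made this F-Principle quantitative for two-layer networks in the neural tangent kernel (NTK) regime of Jacot et al. (2018). Their LFP model has the form $\partial_t\mathcal F[u]=-\mathcal L[\mathcal F[u\rho]]$, where $u$ is the residual, $\rho$ is the empirical measure, and the coefficients of $\mathcal L$ decay with the frequency. The derivation places no restriction on $\rho$.

The order of learning cannot be read off from these coefficients, because multiplication by $\rho$ couples all frequencies. The components that decay independently are the eigenfunctions $f_0,f_1,\dots$ of the dynamics, listed from fastest to slowest. In one dimension they have a natural frequency, their number of sign changes. This leads to the following question.

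> *On an arbitrary data set, how oscillatory can the mode $f_k$ be?*

In this work, we answer it for the ReLU activation.

- In one dimension, $f_k$ has at most $2k-1$ sign changes for the LFP model, and at most $2k+7$ for the NTK itself (Theorem 1). We keep the diffusion term of the LFP operator, which Luo et al. leave out of their analysis.
- Both models attain $2k-1$. In the opposite direction, the slowest mode can change sign only twice along the data (Theorem 2).
- In dimension $d\ge2$, neither model admits a bound on nodal domains in terms of $k$ (Theorem 3).

Section 2 reviews related works and Section 3 collects preliminaries. Sections 4, 5 and 6 prove the three theorems, and Section 7 discusses them.

## 2 Related works

For uniform data on a sphere, the NTK modes are spherical harmonics (Basri et al., 2019; Cao et al., 2021). Basri et al. (2020) study piecewise constant densities on the circle. Gentile and Welper (2022) and Macià and Nakamura (2026) treat uniform data on an interval, for partially trained networks whose kernel inverts a differential operator. Wang and Gu (2026) give sufficient conditions for one Fourier component to be learned before another in a linear model. These works do not bound the oscillation of modes on arbitrary data.

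Such bounds are classical for oscillation kernels, a class of totally positive kernels, where $f_k$ has exactly $k$ sign changes (Gantmacher and Krein, 1950). The same count holds for pure splines (Demmler and Reinsch, 1975; see also Huang et al., 2026), which arise from training the output layer (Jin and Montúfar, 2023). Training both layers mixes a cubic and a linear spline kernel, and Theorem 2 shows that the classical count fails for every such mixture.

A factor two also appears in upper bounds for nonlocal Schrödinger operators, proved by harmonic extension (Frank and Lenzmann, 2013; Kwaśnicki and Mucha, 2017). Andrews and Chen (2025) give an example violating Sturm's count there. The extension method needs a complete Bernstein symbol. Even without the diffusion term, the inverse LFP symbol $z^2/(A+Bz)$, $z=4\pi^2\xi^2$, is strictly convex and hence not of that type. In higher dimensions, unbounded nodal counts are known for Dirichlet-to-Neumann maps (Enciso et al., 2024) and the restricted fractional Laplacian (arXiv:2612.37920).

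Our upper bound borrows Courant's idea of cutting an eigenfunction into test functions, together with Picone-type identities. The cuts are made at the zeros of two auxiliary functions.

## 3 Preliminaries

### 3.1 Kernels, rates and modes

Consider the network $m^{-1/2}\sum_j a_j\,\mathrm{ReLU}(w_j\cdot x+b_j)$ with all parameters trained. They are initialized independently with $w\sim\mathcal N(0,\sigma_w^2I_d)$, $b\sim\mathcal N(0,\sigma_b^2)$ and $\mathbb Ea^2=\sigma_a^2$, where $\sigma_a,\sigma_w,\sigma_b>0$ are arbitrary. With $z=w\cdot x+b$ and $z'=w\cdot x'+b$, the **NTK** is

$$K(x,x')=\mathbb E[z_+z'_+]+\sigma_a^2(1+x\cdot x')\,\mathbb P(z>0,z'>0).\tag{1}$$

Let $\theta$ be the angle between $X=(\sigma_wx,\sigma_b)$ and $X'=(\sigma_wx',\sigma_b)$. The formulas of Cho and Saul (2009) give

$$K=\frac{\sigma_b^2+\sigma_a^2}{2}+\frac{\sigma_w^2+\sigma_a^2}{2}\,x\cdot x'+\frac{|X||X'|}{2\pi}(\sin\theta-\theta\cos\theta)-\frac{\sigma_a^2}{2\pi}(1+x\cdot x')\theta.\tag{2}$$

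The ReLU LFP operator (Luo et al., 2020, Corollary 1) is a positive combination of $|\xi|^{-d-3}$, $|\xi|^{-d-1}$ and the diffusion term $-\nabla\cdot(|\xi|^{-d-1}\nabla)$. In physical space this is the **LFP kernel**

$$K(x,x')=\frac A{12}|x-x'|^3-\frac12(B+C\,x\cdot x')|x-x'|.\tag{3}$$

We allow any $A,B>0$ and $C\ge0$. The case $C=0$ is the simplified model analyzed by Luo et al.

Their operator omits terms supported at $\xi=0$, which we restore as follows. As $\sigma_b\to\infty$, the last two terms of (2), multiplied by $2\pi\sigma_b$, converge to (3) with $A=4\sigma_w^3$ and $B=C=2\sigma_a^2\sigma_w$. The coefficients of the first two terms diverge. We therefore let the LFP model fit affine functions instantly.

A *data set* consists of distinct points $x_1,\dots,x_n\in\mathbb R^d$ with weights $\rho_i>0$. For the LFP model we require the points to span $\mathbb R^d$ affinely. Write

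$$Kc=\sum_i c_iK(\cdot,x_i),\qquad K[c]=\sum_{i,j}c_ic_jK(x_i,x_j),\qquad \|c\|^2=\sum_i c_i^2/\rho_i.$$

Put $\mathcal C=\mathbb R^n$ for the NTK, and $\mathcal C=\{c:\sum c_i=0,\ \sum c_ix_i=0\}$ for the LFP model. The form $K[c]$ is positive definite on $\mathcal C$. For (1), this holds because the features have their kinks on distinct hyperplanes in $(w,b)$. For (3), it follows from the conditional positive definiteness of $|x|^3$ and $-|x|$, of orders two and one (Micchelli, 1986).

A *mode with rate $\lambda$* is a function $f=Kc$, plus an affine function in the LFP case, such that $0\ne c\in\mathcal C$ and

$$\rho_if(x_i)=\lambda c_i\qquad\text{for all }i.\tag{4}$$

Under gradient flow on $\frac12\sum\rho_iu(x_i)^2$, a residual equal to $f$ decays exponentially at rate $\lambda$. The rates are the eigenvalues of $K[c]$ relative to $\|c\|^2$ on $\mathcal C$. We number them $\lambda_0\ge\dots\ge\lambda_{n-1}$ for the NTK. For the LFP model we number them $\lambda_{d+1}\ge\dots\ge\lambda_{n-1}$, reserving $0,\dots,d$ for the affine functions. We write $f_k$ for any mode with rate $\lambda_k$.

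Set $E_\lambda(c)=K[c]-\lambda\|c\|^2$. By the min–max principle, a subspace of $\mathcal C$ on which $E_{\lambda_k}$ is positive definite has dimension

$$\le k\quad\text{(NTK)},\qquad \le k-d-1\quad\text{(LFP)}.\tag{5}$$

**Lemma 1 (Stability).** *Let $\lambda_k$ be simple. Suppose that the weights are slightly perturbed, points of small weight are added, or a point is split into nearby points sharing its weight. Then $\lambda_k$ stays simple, and $f_k$, suitably normalized, changes arbitrarily little on compact sets.*

*Proof.* In the variables $c_i/\sqrt{\rho_i}$, the rates are the positive eigenvalues of $\Pi G\Pi$, where $G_{ij}=\sqrt{\rho_i\rho_j}K(x_i,x_j)$. Here $\Pi$ is the identity for the NTK. For the LFP model it is the orthogonal projection that annihilates the vectors $(\sqrt{\rho_i}\,\ell(x_i))_i$ with $\ell$ affine.

This matrix is continuous in the points and weights, also when added weights vanish or points coincide. Hence so are its simple eigenpairs. The affine part of the mode is recovered continuously from (4). ∎

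### 3.2 A first-order system in one dimension

Let $d=1$. For $c\in\mathcal C$ define

$$M(t)=\tfrac12\sum_ic_i|t-x_i|,\qquad V=M'.$$

Thus $V$ is a step function. Its one-sided limits at $x_i$ are denoted $V_i^\pm$, and its jump is $\Delta_iV=c_i$. In the LFP case $M$ and $V$ have compact support.

**Lemma 2.** *For either kernel there are smooth, even, positive functions $p,q$ and a constant $\kappa$ with*

$$p'(t)=\kappa\,t\,q(t),\qquad\kappa<1,\tag{6}$$

*such that for every $c\in\mathcal C$:*

*(a) $(Kc)''=qM-(pV)'$ in the sense of distributions;*

*(b) if $\sum c_i=0$, then $K[c]\ge\int(pV^2+qM^2)\,dt$.*

*Proof.* For the LFP kernel, let $H=\frac12\sum c_ix_i|t-x_i|$. Then $H'=tV-M$, since both sides vanish near $-\infty$ and have the same derivative. Hence $(tH)''=(t^2V)'-2M$. Since $Kc=\frac A{12}\sum c_i|t-x_i|^3-BM-CtH$, we obtain (a) with

$$p=B+Ct^2,\qquad q=A+2C,\qquad\kappa=\frac{2C}{A+2C}.$$

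Pairing (a) with $M$ gives (b), with equality.

For the NTK, put $s=\sigma_b/\sigma_w$. The kink $t=-b/w$ has density $s/(\pi(s^2+t^2))$, and $\mathbb E[w^2\mid t]=2\sigma_w^2s^2/(s^2+t^2)$. The sign of $w$ is independent of $(t,|w|)$. Define

$$\alpha=\frac{2\sigma_w^2s^3}{\pi(s^2+t^2)^2},\qquad \nu=\frac{\sigma_a^2s}{\pi(s^2+t^2)},\qquad \mathcal B[F]=\int\alpha F^2+\nu F'^2+\nu(F-tF')^2.$$

Let $M_\pm=\sum c_i(\pm(x_i-t))_+$. Conditioning on the sign of $w$ in (1) gives

$$K[c]=\tfrac12\mathcal B[M_+]+\tfrac12\mathcal B[M_-]=\mathcal B[M]+\mathcal B[L],\qquad L=\tfrac12\sum c_i(t-x_i).\tag{7}$$

If $\sum c_i=0$, then $M$ is constant near each end of the line. Integrating the cross term $-t\nu(M^2)'$ by parts gives $\mathcal B[M]=\int pV^2+qM^2$, where

$$p=(1+t^2)\nu,\qquad q=\alpha+\nu+(t\nu)'=\frac{2s^3(\sigma_w^2+\sigma_a^2)}{\pi(s^2+t^2)^2}.$$

This proves (b). Differentiating $p$ gives (6) with $\kappa=\dfrac{\sigma_a^2(s^2-1)}{s^2(\sigma_w^2+\sigma_a^2)}<1$.

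Identity (7) also holds for compactly supported signed measures $c$. Polarize it against $\chi''dt$ with $\chi\in C_c^\infty$, for which $M=\chi$ and $L=0$. We get $\int(Kc)\chi''=\int pV\chi'+qM\chi$, which is (a). ∎

For a mode $f$, put $\phi=f'+pV$. By Lemma 2(a) and (4),

$$f'=\phi-pV,\qquad\phi'=qM,\qquad M'=V,\qquad\lambda\Delta_iV=\rho_if(x_i).\tag{8}$$

Between data points, every function $f=Kc+\text{affine}$ with $c\in\mathcal C$ satisfies

$$f''=q\,(M-\kappa tV).\tag{9}$$

### 3.3 The kernels at small scale

To build examples we shrink the data by a factor $\varepsilon$. Multiplying the kernel by a positive constant changes neither the modes nor their order. We may therefore work with $K_\varepsilon=\text{const}\cdot\varepsilon^{-1}K(\varepsilon x,\varepsilon x')$. For a suitable constant, locally uniformly,

$$K_\varepsilon=\hat K+\varepsilon^2K_1+O(\varepsilon^4),\qquad 
\hat K=\begin{cases}-|x-x'|&\text{(LFP)},\\ \mu_0/\varepsilon+\varepsilon\mu_1\,x\cdot x'-|x-x'|&\text{(NTK)},\end{cases}\tag{10}$$

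with $K_1$ continuous and $\mu_0,\mu_1>0$. This is immediate for (3). For (2), put $\epsilon_1=\varepsilon\sigma_w/\sigma_b$ and expand

$$\tan\theta=\epsilon_1\frac{(|x-x'|^2+\epsilon_1^2|x\wedge x'|^2)^{1/2}}{1+\epsilon_1^2\,x\cdot x'},$$

using $|x\wedge x'|\le|x||x-x'|$. In one dimension, (9) becomes

$$(K_\varepsilon c)''=\text{const}\cdot\varepsilon^2q(\varepsilon t)\,(M-\kappa tV),\tag{11}$$

with a positive constant. At $x_i$, the derivative $(K_\varepsilon c)'$ jumps by a negative multiple of $c_i$.

## 4 A distribution-free F-Principle in one dimension

Throughout this section $f$ is a mode with rate $\lambda$, and $S(f)$ is its number of sign changes on $\mathbb R$. We first locate the sign changes. We then turn them into directions on which $E_\lambda$ is positive.

### 4.1 Where a mode can oscillate

Define the open set

$$U=\{t:\ \phi(t)V(t-)>0\ \text{ and }\ \phi(t)V(t+)>0\}.$$

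On an interval free of data, $V$ is constant and $M$ is affine. By (8) and (9), each of $\phi$ and $f$ either vanishes identically there or has finitely many zeros. Thus $U$ has finitely many components. If $V\ne0$, then $M-\kappa tV$ has nonzero slope, so $f$ has finitely many zeros in $U$. Also $U\ne\mathbb R$, because $V(-\infty)=-V(+\infty)$.

At a finite endpoint of a component of $U$, either $\phi=0$, or the endpoint is a data point with $V_i^-V_i^+\le0$.

A *turning point* is an interior point $z$ of $\mathbb R\setminus U$ with $\phi(z)=0\ne M(z)$. There are finitely many. At such a point $\phi$ changes sign while $\phi V\le0$ on both sides, so $V(z-)V(z+)\le0$.

**Lemma 3.** *Suppose that $U$ has $m$ bounded components and that there are $r$ turning points. Let $N_P$ be the number of sign changes of $f$ in a component $P$ of $U$. Then*

$$S(f)\le\sum_PN_P+m+r+1.$$

*Proof.* The turning points cut $\mathbb R\setminus U$ into $m+r+1$ closed intervals $Q$, some of which may be points. We claim that $f$ is monotone on each.

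If $\phi$ has no zero inside $Q$, then $f'=\phi-pV$ has the sign of $\phi$. Otherwise $\phi(z)=M(z)=0$ at an interior point. On either side of $z$, up to the next data point,

$$\phi(t)=V\int_z^tq(t')(t'-z)\,dt'$$

has the sign of $V$. Since $\phi V\le0$ in $Q$, this forces $V=M=\phi=0$ there. Repeating the argument shows that $f$ is constant on $Q$.

Each $Q$ therefore meets at most one component of the zero set of $f$. All other sign changes occur inside $U$. ∎

### 4.2 One test function for every two sign changes

On a component $P$ of $U$, define the positive measures

$$dR_0=\sum_{x_i\in P}\frac{\rho_i}{\lambda V_i^-V_i^+}\,\delta_{x_i},\qquad dR=\frac{q}{\phi^2}\,dt+dR_0.$$

**Lemma 4.** *There are $j_P$ continuous, piecewise smooth functions $\zeta$, supported in compact subintervals of $P$ with disjoint interiors, each satisfying*

$$\int_P\frac{\zeta'^2}{\phi V}\,dt<\int_P\zeta^2\,dR.\tag{12}$$

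*Their number satisfies $N_P\le2j_P+1$ if $P$ is bounded, and $N_P\le2j_P+2$ if $P$ is a half-line.*

*Proof.* Replacing $f$ by $-f$, we may assume that $\phi,V>0$ on $P$. We may also assume $N_P\ge2$.

**1. A monotone quantity.** Put $\Theta=f+pM-\kappa t\phi$. By (6) and (8),

$$\Theta'=(1-\kappa)\phi>0\quad\text{on }P.\tag{13}$$

Consider the measure $\mathcal Du=d\big(u'/(\phi V)\big)+u\,dR$. We have $f'/(\phi V)=1/V-p/\phi$, and the last equation in (8) gives $d(1/V)=-f\,dR_0$. Also $M'/(\phi V)=1/\phi$. Hence

$$\mathcal Df=\frac{q\Theta}{\phi^2}\,dt,\qquad\mathcal DM=M\,dR_0,\qquad\mathcal D1=dR.\tag{14}$$

Suppose that $u$ vanishes at the ends of a compact interval $J\subset P$ and that $\int_Ju\,\mathcal Du>0$. Integration by parts then shows that $\zeta=u\mathbf 1_J$ satisfies (12).

**2. Pairs of intervals.** Let $z_1<\dots<z_{N_P}$ be the sign changes in $P$. They bound $N_P-1$ intervals on which $f$ has alternating signs. Pair each negative interval with the positive interval following it. Only a positive first interval and a negative last interval can remain unpaired.

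Let $z$ be the common endpoint of a pair. If $\Theta(z)\le0$, then $\Theta<0$ inside the negative interval, by (13). Otherwise $\Theta>0$ on the positive interval. So on one of the two intervals, $J$, we have $\int_Jf\,\mathcal Df>0$. We take $\zeta=f\mathbf 1_J$.

**3. Unpaired intervals.** Suppose that $[z_1,z_2]$ is positive and that $P$ has a finite left endpoint $t_0$. Then $a:=-f(t_0)\ge0$.

If $\phi(t_0)\ne0$, then $V$ jumps upward at $t_0$, and (8) gives $f(t_0)>0$, a contradiction. Thus $\phi(t_0)=0$. Since $\phi>0$ on $P$, we get $M(t_0)\ge0$. It follows that $M$ is positive and increasing on $P$. Moreover $\Theta(t_0)\ge-a$, so $\Theta+a>0$ on $P$.

Put $u=f+a\,(1-M/M(z_2))$. By (14),

$$\mathcal Du=\frac{q(\Theta+a)}{\phi^2}\,dt+a\Big(1-\frac M{M(z_2)}\Big)dR_0,$$

which is a positive measure of full support on $(t_0,z_2)$. We have $u\ge f\ge0$ on $[z_1,z_2]$ and $u(z_2)=0$. We also have $u(t_0)\le0$ and $u'(t_0+)<0$.

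Hence $t_1=\sup\{t\in(t_0,z_1]:u(t)<0\}$ lies in $P$, with $u(t_1)=0$ and $u\ge0$ on $[t_1,z_2]$. We take $\zeta=u\mathbf 1_{[t_1,z_2]}$.

A negative last interval with a finite right endpoint is handled by the symmetry $(f,\phi,M,V)(t)\mapsto(-f,\phi,-M,V)(-t)$ of (8).

Every pair thus gives one function, and so does every unpaired interval next to a finite end. Therefore $N_P-1\le2j_P$ for bounded $P$, and $N_P-1\le2j_P+1$ for a half-line. ∎

### 4.3 The frequency count

**Theorem 1 (Main result: F-Principle on arbitrary data).** *Let $d=1$. On every data set,*

$$S(f_k)\le2k-1\quad\text{for the LFP model }(k\ge2),\qquad S(f_k)\le2k+7\quad\text{for the NTK }(k\ge0).$$

**Remark 1.** The rate need not be simple. The bound holds for every function in the eigenspace, with the smallest index belonging to that rate.

**Remark 2.** The structural input is (6), which makes $\Theta$ monotone. For the LFP model, $\kappa<1$ is the condition $A>0$, however large the diffusion coefficient $C$ is.

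*Proof.* Let $f=f_k$ and $\lambda=\lambda_k$.

**1. Choose parameters.** For each component $P$, choose $\zeta_P$ in the span of the functions from Lemma 4, and a function $\eta_P$ on $P$ with $d\eta_P=\zeta_P\,dR$. If $P$ is a half-line, require $\eta_P$ to vanish near its infinite end. For each turning point $z$, choose a number $\omega_z$.

These parameters form a vector space of dimension $D=\sum_Pj_P+m+r$. If $U$ has $e$ unbounded components, Lemmas 3 and 4 give

$$S(f)\le2D+2e+1.\tag{15}$$

**2. Build a test vector.** Define multipliers $\beta,\gamma$ from left to right, starting with $\beta=\gamma=0$ near $-\infty$.

- Outside $\overline U$, they are equal and locally constant, except that both jump by $\omega_z$ at each turning point $z$.
- In $P$, we set $d\beta=-q\zeta_P\phi^{-2}dt$ and $d\gamma=\zeta_P\,dR_0$, with $\gamma-\beta=\eta_P$.
- At a finite endpoint of $P$, the required jump of $\gamma-\beta$ is assigned to $\beta$ if $\phi=0$ there, and to $\gamma$ otherwise.

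The multipliers depend linearly on the parameters. Since $\beta$ jumps only at zeros of $\phi$, the functions $\psi=\beta\phi$ and $\beta^2\phi$ are continuous. Outside $U$, the function $\gamma$ jumps only where $V(t-)V(t+)\le0$. If such a point is not a data point, then $V=0$ near it. Hence $W=\gamma V$ and $\gamma^2V$ are step functions that jump only at data points.

We impose one linear condition. For the LFP model it is $\int W=0$. For the NTK it is that the common constant value of $\beta$ and $\gamma$ near $+\infty$ is zero. In both cases $W$ has compact support.

Put $\tilde c_i=\Delta_iW$ and $\tilde M=\frac12\sum\tilde c_i|t-x_i|$. Then $\sum\tilde c_i=0$, $\sum\tilde c_ix_i=-\int W$ and $\tilde M'=W$. In particular $\tilde c\in\mathcal C$.

**3. Calculate $E_\lambda(\tilde c)$.** No boundary terms arise below, because $M,\tilde M$ have compact support in the LFP case, and $\beta,\gamma$ do in the NTK case. Let $Y=\int(\psi'-q\tilde M)^2/q$. Expanding the square,

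$$\int q\tilde M^2=Y-\int\frac{\psi'^2}q-2\int\beta\gamma\,\phi V.$$

Away from finitely many points, $\psi'^2/q=\phi^2\beta'^2/q+M(\beta^2\phi)'$. Therefore

$$\int\frac{\psi'^2}q=\int\frac{\phi^2\beta'^2}q-\int\beta^2\phi V.$$

The discrete counterpart is $(\Delta_iW)^2=\Delta_iV\,\Delta_i(\gamma^2V)+V_i^-V_i^+(\Delta_i\gamma)^2$. Multiply it by $\lambda/\rho_i$, and use (8) together with $\sum_if(x_i)\Delta_i(\gamma^2V)=-\int f'\gamma^2V$. This gives

$$\lambda\|\tilde c\|^2=\int pW^2-\int\gamma^2\phi V+\sum_i\frac{\lambda V_i^-V_i^+}{\rho_i}(\Delta_i\gamma)^2.$$

The terms of the last sum with $x_i\notin U$ are nonpositive. Combining the three identities with Lemma 2(b), we obtain

$$E_\lambda(\tilde c)\ \ge\ Y+\sum_P\Big(\int_P\phi V\eta_P^2\,dt-\int_P\zeta_P^2\,dR\Big).\tag{16}$$

**4. Prove positivity.** If $\zeta_P\ne0$, it satisfies (12), because the supports in Lemma 4 do not overlap. By the Cauchy–Schwarz inequality,

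$$\Big(\int\zeta_P^2\,dR\Big)^2=\Big(\int\eta_P\zeta_P'\,dt\Big)^2\le\int\phi V\eta_P^2\int\frac{\zeta_P'^2}{\phi V}<\int\phi V\eta_P^2\int\zeta_P^2\,dR.$$

So the term of $P$ in (16) is positive. It is also positive when $\zeta_P=0$ and $\eta_P$ is a nonzero constant.

If all $\eta_P$ vanish but some $\omega_z\ne0$, then $\psi'=\beta qM$ jumps at $z$, since $M(z)\ne0$. As $q\tilde M$ is continuous, $Y>0$.

Thus $E_\lambda(\tilde c)>0$ for every nonzero admissible choice of parameters. The vectors $\tilde c$ therefore form a subspace of dimension at least $D-1$ on which $E_\lambda$ is positive definite.

For the LFP model, (5) gives $D\le k-1$, and $e=0$. For the NTK it gives $D\le k+1$, and $e\le2$. The theorem follows from (15). ∎

**Corollary 1 (Oscillatory modes are learned slowly).** *Consider the LFP model on any data set in $[-1,1]$ with total weight one. A mode with $N\ge2$ sign changes has rate*

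$$\lambda\le\frac{8(A+B+3C)}{(N-1)^2}.$$

*Proof.* Let $\lambda=\lambda_k$ and $l=k-1$, so that $l\ge(N-1)/2$ by Theorem 1. Order the points increasingly. Divide $(0,2]$ into $l$ equal intervals, and group the points according to the interval containing $(x_i+1)/2+\sum_{j\le i}\rho_j$.

If a group has diameter $\delta$, and weight $w$ after its first point is removed, then $\delta/2+w\le2/l$. Hence $\delta w\le2/l^2$.

The vectors $c\in\mathcal C$ with zero sum on every group form a subspace of codimension at most $l-1$. For these vectors $V$ vanishes between groups. Within a group, $V(t)$ is minus the sum of the group's $c_i$ with $x_i>t$. The Cauchy–Schwarz inequality gives $\int V^2\le2l^{-2}\|c\|^2$.

Since $M(\pm1)=0$, we have $\int M^2\le\int V^2$. The equality in Lemma 2(b) now gives $K[c]\le2(A+B+3C)l^{-2}\|c\|^2$. The min–max principle completes the proof. ∎

## 5 Sharpness of the factor two

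Our examples use (4) backwards. Let $f=Kc$ with $c\in\mathcal C$, plus an affine function in the LFP case. If $c_if(x_i)>0$ for all $i$, then $f$ is a mode with rate $1$ for the weights

$$\rho_i=c_i/f(x_i).\tag{17}$$

**Theorem 2 (Sharpness).** *Let $d=1$ and $k\ge2$, and take either kernel with any admissible parameters. There is a data set of $k+1$ points whose slowest rate $\lambda_k$ is simple, such that:*

*(i) $S(f_k)\ge2k-1$;*

*(ii) the signs of $f_k$ at the data points are $+,\dots,+,-,+$.*

**Remark 3.** By Lemma 1, adding light points makes all $2k-1$ sign changes visible on the training set. Approximating the weights by rationals and splitting the points then gives an example of (i) with distinct, equally weighted samples.

*Proof.* Use the kernel $K_\varepsilon$ and the points $0,1,\dots,k$. Let $g=K_\varepsilon c$, plus an affine function in the LFP case, be the interpolant with $c\in\mathcal C$ and

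$$g(0)=\dots=g(k-1)=0,\qquad g(k)=1.$$

**1. The limit $\varepsilon\to0$.** We claim that for small $\varepsilon>0$,

$$c_0>0,\quad c_{k-1}<0,\quad c_k>0,\quad g(-1)<0,\quad M-\kappa tV>0\ \text{ on }(0,k-1).\tag{18}$$

For the LFP model, the interpolation system remains nonsingular at $\varepsilon=0$. There $g=t/k-2M$, so $M=t/(2k)$ on $[0,k-1]$, and $M$ returns linearly to zero at $k$. This gives the first four inequalities by continuity. The function $M-\kappa tV$ equals $(1-\kappa)c_0t$ on $(0,1)$. On $(1,k-1)$ it converges uniformly to $(1-\kappa)t/(2k)$.

For the NTK, introduce the extra unknown $\tau=\mu_0\varepsilon^{-1}\sum c_j$. By (10),

$$g(t)=\tau+\varepsilon\mu_1t\sum jc_j-\sum c_j|t-j|+O(\varepsilon^2|c|),\qquad\sum c_j=\varepsilon\tau/\mu_0.$$

The system for $(c,\tau)$ is nonsingular at $\varepsilon=0$, with solution $c=(0,\dots,0,-\frac12,\frac12)$ and $\tau=\frac12$. Hence $M-\kappa tV\to\frac14$ uniformly on $(0,k-1)$.

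The number $v=\tau/\mu_0+\mu_1\sum jc_j$ has a positive limit, and

$$0=g(1)-g(0)=\varepsilon v-2c_0+O(\varepsilon^2),\qquad g(-1)-g(0)=-\varepsilon v+O(\varepsilon^2).$$

This proves (18).

**2. The sign pattern.** Fix such an $\varepsilon$. By (11), $g$ is strictly convex on $[i-1,i]$ for $1\le i\le k-1$. It vanishes at both ends, so $g(i-\frac12)<0$. Moreover $g'$ jumps downward at $1,\dots,k-2$, so $c_1,\dots,c_{k-2}>0$.

**3. The weights.** Let $f$ be the interpolant with values $\delta\,\mathrm{sign}(c_i)$ at $i<k$ and value $1$ at $k$. For small $\delta>0$, its coefficients have the signs of $c$, so (17) makes $f$ a mode with rate $1$. It satisfies (ii), and its signs alternate along the $2k$ points

$$-1,\ 0,\ \tfrac12,\ 1,\ \dots,\ k-2,\ k-\tfrac32,\ k.$$

As $\delta\to0$, the weights $\rho_0,\dots,\rho_{k-1}$ tend to infinity. So $E_1$ becomes positive definite on the hyperplane $\{\tilde c\in\mathcal C:\tilde c_k=0\}$. All other rates then exceed $1$, and $f=f_k$. ∎

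## 6 Failure of the count in higher dimensions

A *nodal domain* of $f$ is a connected component of $\{f\ne0\}\subset\mathbb R^d$.

**Theorem 3 (No nodal bound for $d\ge2$).** *Let $d\ge2$ and $N\ge1$, and fix any admissible kernel parameters.*

*(i) For the LFP model, there is a data set on which the fastest non-affine mode $f_{d+1}$ has at least $N$ bounded nodal domains.*

*(ii) For the NTK, there is a data set on which $f_2$ has at least $N$ bounded nodal domains.*

*In both cases the rate is simple, and the samples can be taken equally weighted.*

*Proof.* Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and $\mathbf e=(1,0)$. We use $K_\varepsilon$ with $\varepsilon$ small. On the $t$-axis both kernels agree with their one-dimensional versions.

**1. A function vanishing on a segment.** Place coefficients $c^0$ at $0,\mathbf e,2\mathbf e$. For the LFP model, take $c^0=(1,-2,1)$ and $f^0=\hat Kc^0+2t$. For the NTK, take $f^0=\hat Kc^0$ with $c^0=(c_0,c_1,1)$ determined by

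$$c_0+c_1+1=\varepsilon(c_1+2)/\mu_0,\qquad c_0-c_1-1=\varepsilon\mu_1(c_1+2).$$

Then $c_1\to-1$, and $c_0/\varepsilon$ has a positive limit.

In both cases $f^0$ vanishes on $[0,\mathbf e]$, and $f^0(2\mathbf e)\ge1$. Also

$$\frac{\partial f^0}{\partial|y|^2}=-\frac12\sum_{j=0}^2\frac{c^0_j}{|x-j\mathbf e|}.$$

On $Z=\{\frac12\le t\le\frac34,\ |y|\le1\}$ we have $|x-\mathbf e|\le|x|$ and $|x-\mathbf e|<|x-2\mathbf e|$. So this derivative has a positive lower bound $c_*$ independent of small $\varepsilon$, and

$$f^0\ge c_*|y|^2\quad\text{on }Z.\tag{19}$$

Let $\bar c=\lim_{\varepsilon\to0}c^0$ and $G(t)=(K_1\bar c)(t,0)$. By (10) and (11), on $(0,1)$ the function $G''$ is a positive multiple of $M-\kappa tV$, computed for $\bar c$. This expression is $(1-\kappa)t$ for the LFP model and $\frac12$ for the NTK. Hence $G$ is strictly convex on $[0,1]$.

**2. An oscillating perturbation.** Choose $\frac12\le a_0<\dots<a_N\le\frac34$. Let $\Lambda$ be piecewise linear with knots $a_j$ and values $G(a_j)-\delta$ there. Give it slope $G'(a_0)$ to the left of $a_0$. To the right of $a_N$, give it a slope so large that $\Lambda(1)>G(1)$. Then

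$$\Lambda(t)=\sum_jm_j|t-a_j|+\ell(t),\qquad m_j>0,\quad\ell\text{ affine}.$$

For small $\delta>0$, the function $G-\Lambda$ is positive at $0$ and at every $a_j$. It is negative at $1$ and at the midpoints of consecutive knots. These finitely many signs persist when $\Lambda$ is replaced by

$$\Lambda_r(t)=\sum_jm_j\sqrt{(t-a_j)^2+r^2}+\ell(t)$$

with a small $r\in(0,1)$, which we now fix.

Let $c^1$ assign $m_j/(2d-2)$ to each point $(a_j,\pm r\mathbf e_l)$, where $\mathbf e_l$ runs over the coordinate vectors of $\mathbb R^{d-1}$. We add coefficients $v_0,v_1$ at $0,\mathbf e$ so as to obtain a function $f^1$ equal to $-\Lambda_r$ on $[0,\mathbf e]$.

- For the LFP model, choose $v_0,v_1$ so that $c^1\in\mathcal C$. Let $f^1$ be $\hat Kc^1$ plus the appropriate affine function of $t$.
- For the NTK, let $f^1=\hat Kc^1$ and $\tau=\mu_0\varepsilon^{-1}\sum c^1_i$. At $\varepsilon=0$, the equations for $(v_0,v_1,\tau)$ are $v_0+v_1=-\sum m_j$ and $\tau-v_0t-v_1(1-t)\equiv-\ell(t)$. They are nonsingular, so the system is solvable for small $\varepsilon$, and $c^1,f^1$ converge as $\varepsilon\to0$.

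Put $c=c^0+\varepsilon^2c^1$ and $f=K_\varepsilon c$, adding the corresponding affine parts in the LFP case. Then, locally uniformly,

$$f=f^0+\varepsilon^2\big(h+o(1)\big),\qquad h=K_1\bar c+\lim f^1.$$

The function $h$ is continuous and equals $G-\Lambda_r$ on $[0,\mathbf e]$.

**3. Count nodal domains.** Consider the cylinder $\{a_{j-1}\le t\le a_j,\ |y|\le1\}$. At its center $f^0=0$ and $h<0$, so $f<0$ for small $\varepsilon$. On its boundary $f>0$. Indeed, near the two points with $y=0$ we have $f^0\ge0$ and $h>0$, and elsewhere (19) dominates. Each of the $N$ cylinders therefore contains a nodal domain.

**4. Identify the mode.** At $0,\mathbf e,2\mathbf e$, both $c$ and $f$ have signs $+,-,+$. At the off-axis points both are positive, by (19). So (17) makes $f$ a mode with rate $1$, and the off-axis weights are $O(\varepsilon^2)$.

Consider the vectors $\tilde c\in\mathcal C$ that vanish at $2\mathbf e$ (LFP), or at all three axis points (NTK). Such a vector is determined by its off-axis part $\tilde c_{\rm off}$, and

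$$K_\varepsilon[\tilde c]=O(\varepsilon^{-1})|\tilde c_{\rm off}|^2,\qquad\|\tilde c\|^2\ge\text{const}\cdot\varepsilon^{-2}|\tilde c_{\rm off}|^2.$$

Thus $E_1$ is negative definite on a subspace of codimension one for the LFP model, and of codimension three for the NTK. For the LFP model it follows that $1=\lambda_{d+1}$ is simple.

For the NTK, at most three rates are $\ge1$. The weights at $0$ and $\mathbf e$ tend to infinity, while $K_\varepsilon[\tilde c]\ge\frac12|\tilde c|^2$ for vectors supported at these two points, by (10). So two rates exceed $1$, and $1=\lambda_2$ is simple.

The strict inequalities of Step 3 are stable. Lemma 1 therefore lets us pass to equal weights, as in Remark 3. ∎

## 7 Discussion

In this work, we determined to what extent a wide two-layer ReLU network orders its modes by oscillation when nothing is assumed about the data. In one dimension, a fast mode cannot oscillate much. The exact LFP count is $2k-1$, with or without the diffusion term. For the pure cubic spline kernel the count is $k$, so any positive contribution from training the hidden biases nearly doubles the worst case. The converse implication fails on the training set, where the slowest mode may have only two sign changes.

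In higher dimensions, light samples placed beside a segment can reshape a mode along that segment without creating any faster mode. A nodal form of the F-Principle there needs assumptions on the data, or must take amplitudes into account. The extra oscillations in our examples are small, and the data are highly nonuniform.

Our bounds concern individual modes rather than their linear combinations. We have not determined the exact additive constant for the NTK, which lies between $-1$ and $7$. The corresponding count for tanh or deeper networks is not addressed here.
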